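# The Discovery Capacity of Distributed Multiple Testing under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many discoveries a network can make under false discovery rate (FDR) control when an unknown set of its nodes reports arbitrary $p$-values. The answer is the value of a convex program, minimized over the captured set. One counter-attack scheme controls the FDR in finite samples against every attack and attains this value asymptotically. It needs no knowledge of the signal distributions, and it covers dense and sparse signals and any assignment of hypotheses to nodes. Its power is within a factor $1-q$ of optimal, where $q$ is the FDR level. For strong sparse signals tested by $r$ nodes each, the fraction of Byzantines that blinds a large network is exactly $q^{1/r}/(1+q^{1/r})$. For identical nodes without redundancy, we find the exact minimax power.

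## I. Introduction

We study multiple testing over a network of $d$ nodes that send $p$-values to a central agent. An adversary captures up to $f=\lambda d$ nodes and chooses their reports. Zhang, Pournaderi, Xiang and Varshney [1] quantified how such an adversary inflates the FDR of the Benjamini–Hochberg (BH) procedure [2]. They restored control when the agent knows both the attack and the captured nodes, and left other defenses and the analysis of power open. We ask: *if the agent knows neither, how much can it still discover?*

With honest nodes, FDR control and optimal power over networks are studied in [3]–[5]. The FDR of BH with adversarial $p$-values is analyzed in [6], [7], and FDR-based detection under the attack $p\mapsto1-p$ in [8]. None of these works gives limits for all procedures under attack. For a single hypothesis such limits are known. Half of the sensors must be captured to blind the fusion center [9], [10], and $f$ Byzantines can cancel the evidence of $2f$ sensors [11]. Redundant task assignment is an established defense in distributed learning [12]–[14].

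This paper makes three contributions. First, we identify the *discovery capacity* of a network. No procedure with FDR control can guarantee more discoveries (Theorem 1), and a single procedure with finite-sample control guarantees that many (Theorems 2 and 3). Second, for sparse signals we evaluate the capacity, optimize it over assignments, and obtain the exact blinding fraction (Theorem 4). Without redundancy this fraction is $q/(1+q)$, far below the classical $1/2$. Third, for the model of [1] with identical nodes, we give the minimax power in closed form and a simple scheme that attains it (Theorem 5).

## II. Problem Formulation

There are $n$ hypotheses and $d>2f$ nodes. Hypothesis $i$ is tested by a nonempty set $S_i$ of at most $r$ nodes, called its *type*, and node $j\in S_i$ computes a $p$-value $p_{ij}$. The assignment is fixed and public, with $n_S$ hypotheses of type $S$. The setting of [1] is $r=1$.

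Let $\mathcal H_0$ be the set of true nulls. As in [1], the null $p$-values are i.i.d. $\mathrm{Unif}[0,1]$ and independent of the non-null $p$-values, which are arbitrary. The attacker sees $\mathcal H_0$ and all $p$-values, then captures at most $f$ nodes and alters their values. The agent knows $f$, receives the reports $\tilde p_{ij}$, and may use private randomness. It rejects a set $\mathcal R$ of size $R$ that contains $V$ true nulls. Fix $q\in(0,1)$. A procedure is **valid** if
$$\mathrm{FDR}=\mathbb E\left[\frac{V}{R\vee1}\right]\le q$$
for every $\mathcal H_0$, every such law, and every attack.

We measure performance in a two-group model. The hypotheses are independent. One of type $S$ is non-null with probability $\pi_S<1$, and its $p$-values then have a joint density $h_S$. Let $n_1=\sum_Sn_S\pi_S$.

A sequence of procedures **guarantees** $K$ discoveries if $\mathbb P(R\ge K)\to1$ uniformly over attacks. It guarantees power $y$ if the same holds for the event $R-V\ge yn_1$. We require high probability in order to exclude lotteries: rejecting everything with probability $q$ is valid and has expected power $q$.

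For $W\subseteq S$, let $h_{S,W}$ be the marginal of $h_S$ on the coordinates in $W$, with $h_{S,\varnothing}=1$. Put
$$g_{S,W}=n_S(1-\pi_S+\pi_Sh_{S,W}),\qquad m_{S,W}=\operatorname{ess\,inf}g_{S,W}.$$
Thus $m_{S,W}$ is the largest expected number of nulls that is compatible with the law of the $p$-values at $W$.

Throughout, $A$ and $B$ are sets of $f$ nodes. For a type $S$ we write
$$T=S\setminus A,\qquad W=S\setminus(A\cup B),$$
and we write points of $[0,1]^T$ as $(u,v)$ with $u\in[0,1]^W$. Integration over no coordinates means evaluation.

Given $A$, a *rule* $\varphi$ is a family of measurable functions $\varphi_S:[0,1]^T\to[0,1]$. Define
$$D(\varphi)=\sum_S\int\varphi_Sg_{S,T},\qquad V_B(\varphi)=\sum_S\sup_\sigma\int\varphi_S\sigma,$$
where each supremum is over functions $\sigma$ with
$$0\le\sigma\le g_{S,T},\qquad\int\sigma(u,v)\,dv\le m_{S,W}\ \text{ for a.e. }u.\tag{1}$$
Here $D$ counts the discoveries made without the nodes in $A$, and $V_B$ counts how many of them could be false if the nodes in $B$ were lying. The **discovery capacity** at level $\alpha$ is
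$$C(\alpha)=\min_AC_A(\alpha),\qquad C_A(\alpha)=\sup\{D(\varphi):V_B(\varphi)\le\alpha D(\varphi)\text{ for all }B\}.\tag{2}$$
Since $D$ is linear and $V_B$ is convex, $C_A$ is the value of a convex program. The constant $\sigma=n_S(1-\pi_S)$ satisfies (1), so $V_B\ge D-n_1$. Hence
$$C_A(\alpha)\le n_1/(1-\alpha)\qquad(\alpha<1).\tag{3}$$

## III. Silent Attack Analysis

The following attack will turn out to be optimal.

**Silent attack model:** *The attacker captures $A$ and replaces its $p$-values with independent uniform variables.*

The agent cannot tell these nodes from honest nodes that observe no signal. It must therefore guard against $f$ further Byzantines. The proof below uses the simulation idea familiar from Byzantine detection [9], [11], and also reassigns the labels of the hypotheses.

**Theorem 1.** *Let $K\ge1$. Suppose a procedure has $\beta=\mathbb P(R\ge K)>0$ under the silent attack on $A$. If $\beta K>C_A(\alpha)$, then some two-group model and attack produce the same law of reports and give*
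$$\mathbb E[V/R\mid R\ge K]>\alpha.$$
*Consequently, every valid procedure satisfies $\beta K\le C_A(q/\beta)$.*

*Proof.* Let $x_i=K/R$ if $i\in\mathcal R$ and $R\ge K$, and let $x_i=0$ otherwise. Define the rule
$$\varphi_S(t)=\frac1{n_S}\sum_{i:S_i=S}\mathbb E[x_i\mid\tilde p_{i,T}=t].$$
Then $D(\varphi)=\mathbb E\sum_ix_i=\beta K>C_A(\alpha)$. So $V_B(\varphi)>\alpha\beta K$ for some $B$. By Lemma 1 below, the suprema in $V_B(\varphi)$ are attained by functions $\sigma_S$ with $\int\sigma_S\,dv=m_{S,W}$.

Construct a second scenario, independently for each hypothesis $i$ of type $S$.

1. Draw $\tilde p_i$ as under the silent attack.
2. Declare $i$ null with probability $(\sigma_S/g_{S,T})(\tilde p_{i,T})$.
3. Let the true $p$-values equal the reports outside $B$, and be fresh uniforms in $B$.

Given that $i$ is null, its $p$-values at $W$ have density proportional to $\int\sigma_S\,dv$, which is constant. Its other $p$-values are independent uniforms by construction. So this is a two-group model.

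An attacker who captures $B$ can draw the reports at $B$ from their conditional law given the labels and the true $p$-values. The reports then have the same law as under the silent attack. Given all reports and the agent's randomness, $i$ is null with the probability in step 2. Therefore
$$\beta K\,\mathbb E[V/R\mid R\ge K]=\mathbb E\sum_{i\in\mathcal H_0}x_i=\sum_S\int\varphi_S\sigma_S=V_B(\varphi)>\alpha\beta K.$$
The FDR in this scenario exceeds $\alpha\beta$. Validity applies conditionally on the labels, so taking $\alpha=q/\beta$ gives the last claim. ∎

**Lemma 1.** *Fix $S$ and write $\varphi=\varphi_S$, $g=g_{S,T}$, $m=m_{S,W}$. The supremum over (1) is attained with $\int\sigma\,dv=m$. For some $\psi:[0,1]^W\to[0,1]$, it equals*
$$m\int\psi+\int(\varphi-\psi)_+\,g.\tag{4}$$

*Proof.* This is the Neyman–Pearson construction for each $u$. Let $\psi(u)$ be the least $s\in[0,1]$ with $\int g\mathbf 1\{\varphi>s\}\,dv\le m$. Since $\int g\,dv\ge m$, we also have $\int g\mathbf 1\{\varphi\ge\psi\}\,dv\ge m$. So for some $a(u)\in[0,1]$, the function
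$$\sigma=g\,\big(\mathbf 1\{\varphi>\psi\}+a\mathbf 1\{\varphi=\psi\}\big)$$
has $\int\sigma\,dv=m$. Every $\sigma'$ satisfying (1) obeys $\varphi\sigma'\le\psi\sigma'+(\varphi-\psi)_+g$, with equality for $\sigma$. Integrating proves the claim. ∎

**Corollary 1.** *Let $r\le f$ and $\kappa_r=\binom fr/\binom{d-f}r$. For every assignment and every two-group model, a valid procedure has $\mathbb P(R\ge1)\le q/\kappa_r$ under the silent attack.*

*Proof.* If $T\subseteq B$, then $W=\varnothing$ and $\sigma=g_{S,T}$ satisfies (1). A uniformly random $B\subseteq A^c$ contains $T$ with probability at least $\kappa_r$. So $\max_BV_B\ge\kappa_rD$, and $C_A(\alpha)=0$ for $\alpha<\kappa_r$. Apply Theorem 1 with $K=1$. ∎

When $\kappa_r>q$, not even one discovery can be guaranteed, however strong the signals are. By Theorem 1, a valid procedure can then meet its level only by sometimes rejecting nothing.

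## IV. Counter-Attack Strategy

Our scheme bounds the number of nulls in each cell of a grid and assumes the worst placement of them, following the inversion principle of [15]. It uses Storey's estimate of the number of nulls [16] and Birgé's geometric grid [17].

Let $\varepsilon=1/\log n$ and $q_0=q-(r+2)/n$. If $n<8$ or $q_0\le0$, reject nothing. Partition $[0,1]$ into $\{0\}$ and the intervals $((1-\varepsilon)^{l+1},(1-\varepsilon)^l]$, $l\ge0$. For $J\subseteq S$, a *cell* of $(S,J)$ is a product of such pieces indexed by $J$. A cell is *deep* if one of its sides lies in $[0,n^{-2}]$. Let $M$ be the number of non-deep cells over all $(S,J)$, and put $b=\varepsilon^{-1}\log(nM)$.

**Quota scheme:**

1. *Let $N_{S,J}$ count the type-$S$ hypotheses whose reports from $J$ all exceed $1-\varepsilon$. For each $B$, set*
$$\hat m_{S,B}=\min_{J\subseteq S\setminus B}\frac{N_{S,J}+b}{(1-\varepsilon)\varepsilon^{|J|}}.$$
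2. *Give each cell $Q$ of $(S,S\setminus B)$ the quota $U_Q=\lfloor(1+\varepsilon)\hat m_{S,B}\operatorname{vol}(Q)+b\rfloor$, or $U_Q=0$ if $Q$ is deep.*
3. *For weights $x\in[0,1]^n$, add the $U_Q$ largest weights among the type-$S$ hypotheses whose reports outside $B$ fall in $Q$ (all of them, if there are fewer). Let $\hat V_B(x)$ be the total over $S$ and $Q$.*
4. *Find the largest integer $K$ for which some $\hat x\in[0,1]^n$ has $\sum_i\hat x_i=K$ and $\max_B\hat V_B(\hat x)\le q_0K$.*
5. *Reject a random set of exactly $K$ hypotheses with inclusion probabilities $\hat x_i$.*

Step 5 uses Srinivasan's sampler [18]. For any $x\in[0,1]^n$ with integer sum $K$, it draws a set of size $K$ whose indicators have means $x_i$ and nonpositive pairwise covariances.

The sum of the $U$ largest among nonnegative weights $x_i$ equals
$$\min_{s\ge0}\Big\{Us+\sum_i(x_i-s)_+\Big\}.\tag{5}$$
Also, $\hat V_B$ is positively homogeneous. So step 4 amounts to solving a linear program and scaling its solution down to an integer sum.

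**Theorem 2.** *The quota scheme is valid for every $n$ and every assignment.*

*Proof.* A binomial variable $X$ with mean $\mu$ satisfies $\mathbb Ee^{\pm\varepsilon X}\le e^{\mu(\pm\varepsilon+\varepsilon^2)}$. Hence
$$\mathbb P(|X-\mu|>\varepsilon\mu+b)\le2e^{-\varepsilon b}=2/(nM).\tag{6}$$
Let $n_{0,S}$ be the number of nulls of type $S$. Let $\mathcal E$ be the following event, defined by the true $p$-values:

- no null $p$-value is at most $n^{-2}$;
- for every $(S,J)$ and each of its non-deep cells $Q$, the number of type-$S$ nulls in $Q$ is within $\varepsilon\mu+b$ of $\mu=n_{0,S}\operatorname{vol}(Q)$.

By (6) and a union bound, $\mathbb P(\mathcal E^c)\le(r+2)/n$.

Let $B$ contain the captured nodes. On $\mathcal E$, the bounds for the cells $(1-\varepsilon,1]^J$ give $\hat m_{S,B}\ge n_{0,S}$. Each cell $Q$ of $(S,S\setminus B)$ therefore contains at most $U_Q$ nulls, and
$$\sum_{i\in\mathcal H_0}\hat x_i\le\hat V_B(\hat x)\le q_0K.\tag{7}$$
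By step 5, $\mathrm{FDR}=\mathbb E[\sum_{i\in\mathcal H_0}\hat x_i/(K\vee1)]\le q_0+\mathbb P(\mathcal E^c)\le q$. ∎

Now fix $d$, $f$ and $r$, and let $n\to\infty$. The assignment and the two-group model may vary with $n$, subject to three conditions.

- **(A1)** Each $h_S$ is nonincreasing in every coordinate.
- **(A2)** $n_1/(\log n)^{2r+2}\to\infty$.
- **(A3)** For each type, either $\pi_S\to0$ or $(\pi_S,h_S)$ does not depend on $n$.

The next theorem is our main result.

**Theorem 3.** *Assume (A1)–(A3), and let $0<\gamma<\min(q,1-q)$.*

1. *No valid procedure, even one designed for the given model, guarantees $C(q+\gamma)+\gamma n_1$ discoveries.*
2. *The quota scheme guarantees $C(q-\gamma)-\gamma n_1$ discoveries, and it guarantees power $(1-q)C(q-\gamma)/n_1-\gamma$.*

In particular, suppose $C(\alpha)/n_1\to c(\alpha)$ near $q$, with $c$ continuous at $q$. Then $c(q)$ is exactly the optimal number of guaranteed discoveries per non-null, and the quota scheme and the silent attack form an asymptotic saddle point. The optimal power lies between $(1-q)c(q)$ and $c(q)$.

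*Proof.* For part 1, apply Theorem 1 to a set $A$ that minimizes $C_A(q+\gamma)$, with $K=C(q+\gamma)+\gamma n_1$. If $\beta\to1$, then eventually $\beta K\le C(q+\gamma)$. By (3), this gives $\beta\gamma n_1\le(1-\beta)C(q+\gamma)=o(n_1)$, a contradiction.

For part 2 we may assume $C(q-\gamma)>\gamma n_1$. For each $A$, choose a rule $\varphi$ that is feasible in (2) at level $q-\gamma$ and has
$$D(\varphi)\ge C(q-\gamma)-\gamma n_1/2\ge\gamma n_1/2.$$
By (3), $D(\varphi)$ and all $V_B(\varphi)$ are $O(n_1)$. We turn $\varphi$ into weights that satisfy step 4 whatever the nodes in $A$ report.

*Discretization.* A bar denotes Lebesgue averaging over cells, with value $0$ on cells of zero volume. Write $h=h_{S,T}$. Every point in the cell of $t$ is coordinatewise at least $(1-\varepsilon)t$. By (A1), both $h(t)$ and $\bar h(t)$ are at most $h((1-\varepsilon)t)$. Hence
$$\|\bar h-h\|_1=2\int(\bar h-h)_+\le2\big((1-\varepsilon)^{-r}-1\big),$$
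and so
$$\sum_S\|\bar g_{S,T}-g_{S,T}\|_1=o(n_1).\tag{8}$$
Set $x_i=\bar\varphi_S(p_{i,T})$ for $i$ of type $S$. Since $\int\bar\varphi_Sg_{S,T}=\int\varphi_S\bar g_{S,T}$, the mean of $\sum_ix_i$ is $D(\varphi)+o(n_1)$. A sum of independent $[0,1]$-valued variables has variance at most its mean. Therefore
$$\sum_ix_i=D(\varphi)+o_P(n_1).\tag{9}$$

*Estimated null counts.* Fix $B$. The average of $g_{S,W}$ over $(1-\varepsilon,1]^W$ is $(1+o(1))m_{S,W}$. If $(\pi_S,h_S)$ is fixed, this follows from monotonicity. If $\pi_S\to0$, it follows from the bound $h_{S,W}(u)\le1/\prod_ju_j$, which (A1) implies. The reports from $W$ are unaltered. Taking $J=W$ in step 1 and using (6), with probability tending to one we have
$$\hat m_{S,B}\le(1+o(1))m_{S,W}+O(b\varepsilon^{-r}).\tag{10}$$
Since $M=O(\log^{2r}n)$ and $b=O(\log^2n)$, (A2) shows that $b\varepsilon^{-r}$ and $bM$ are both $o(n_1)$.

*Feasibility.* Take $\psi_S$ from Lemma 1. Because $W\subseteq S\setminus B$, the function $\bar\psi_S$ is constant on each cell of $(S,S\setminus B)$. Using that constant as $s$ in (5) gives
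$$\hat V_B(x)\le bM+\sum_S\Big[(1+\varepsilon)\hat m_{S,B}\int\psi_S+\sum_{i:S_i=S}\big(x_i-\bar\psi_S(p_{i,W})\big)_+\Big].$$
By Jensen's inequality on each cell and (8), the inner sum has mean
$$\int(\bar\varphi_S-\bar\psi_S)_+\bar g_{S,T}\le\int(\varphi_S-\psi_S)_+\bar g_{S,T}\le\int(\varphi_S-\psi_S)_+g_{S,T}+o(n_1).$$
By (4) this mean is $O(n_1)$, so the sum is within $o_P(n_1)$ of it. Combining this with (4) and (10) yields
$$\hat V_B(x)\le V_B(\varphi)+o_P(n_1)\le(q-\gamma)D(\varphi)+o_P(n_1).$$

The error terms depend only on the true $p$-values and on the pair $(A,B)$, and there are finitely many pairs. So these bounds hold simultaneously for all attacks, including those that choose $A$ from the data.

By (9) and $D(\varphi)\ge\gamma n_1/2$, we have $\max_B\hat V_B(x)\le q_0\sum_ix_i$ with probability tending to one. Scaling $x$ down to an integer sum gives
$$K\ge C(q-\gamma)-\gamma n_1/2-o_P(n_1).$$

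*Power.* Condition on everything except step 5. On $\mathcal E$, (7) shows that $R-V$ has mean at least $(1-q)K$. Its variance is at most the number of non-nulls, which is $O_P(n_1)$. Hence $R-V\ge(1-q)K-o_P(n_1)$. ∎

## V. Redundancy and the Blinding Fraction

We now evaluate the capacity for sparse signals. Let $\pi_S=\pi\to0$ for all types, and assume (A2). Let the non-null $p$-values be i.i.d. with a nonincreasing density $h$ such that, for $p\sim h$,
$$\frac{\log h(p)}{\log(1/\pi)}\to\rho\in(0,\infty)\quad\text{in probability}.$$
Two-sided Gaussian tests with mean $\sqrt{2\rho\log(1/\pi)}$ are an example. Suppose $1/\rho$ is not an integer. Then $k=\lceil1/\rho\rceil$ honest nodes are needed to single out a non-null.

Assume $k\le r\le d-f$. For $0\le l\le r$, put
$$a_l=\frac{\binom fl\binom{d-f}{r-l}}{\binom dr},\qquad e_l=\sum_{\nu<k}\frac{\binom{d-2f}{\nu}\binom f{r-l-\nu}}{\binom{d-f}{r-l}}.$$
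Here $a_l$ is the probability that a random $A$ meets a given $r$-set in $l$ nodes. Given this, $e_l$ is the probability that fewer than $k$ of the remaining nodes avoid a random $B\subseteq A^c$. In particular, $e_l$ is nondecreasing in $l$.

Let $y^*(q)$ be the largest $y$ for which there are numbers $y_l$ with
$$0\le y_l\le a_l,\qquad\sum_ly_l\le y,\qquad\sum_l(1-e_l)y_l\ge(1-q)y.\tag{11}$$
The *balanced* assignment spreads the hypotheses evenly over all $r$-sets of nodes, as [14] does for gradient computations.

**Theorem 4.**

1. *For every assignment, no valid procedure guarantees $yn_1$ discoveries with $y>y^*(q)$. If $e_0>q$, then $y^*(q)=0$.*
2. *If $e_0<q$, then $y^*(q)>0$. With the balanced assignment, the quota scheme guarantees $yn_1$ discoveries and power $(1-q)y$ for every $y<y^*(q)$.*

*Proof.* We use Lemma 2 below, with its quantities $\theta_S$ and sets $E_J$.

For part 1, fix $\alpha\in(q,1)$. For each $A$, choose a rule $\varphi^A$ that is feasible at level $\alpha$ and has $D(\varphi^A)\ge C(\alpha)-1$. Then $\sum_S\theta_S^A\le D(\varphi^A)/n_1$, and Lemma 2 gives, for every $B$,
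$$\sum_{S:|W|\ge k}\theta_S^A\ge(1-\alpha)D(\varphi^A)/n_1-o(1).$$
Enlarge each $S$ to a fixed $r$-set $S'$. Replacing $W$ by $S'\setminus(A\cup B)$ preserves the inequality. Average it over $B\subseteq A^c$ and then over $A$, and set
$$y=\operatorname{avg}_A\frac{D(\varphi^A)}{n_1},\qquad y_l=\operatorname{avg}_A\sum_{S:|S'\cap A|=l}\theta_S^A.$$
Since $\theta_S^A\le n_S/n$, we have $y_l\le a_l$. So these numbers satisfy (11) at level $\alpha$ up to $o(1)$. By compactness, $\limsup C(\alpha)/n_1\le y^*(\alpha)$, and $y^*(\alpha)\downarrow y^*(q)$ as $\alpha\downarrow q$. Theorem 3 now gives the bound. If $e_0>q$, then $\sum_l(1-e_l)y_l\le(1-e_0)y$ forces $y=0$ in (11).

For part 2, the choice $y=y_0=a_0$, with all other $y_l$ zero, satisfies the last constraint of (11) strictly. Mix it with a maximizer and scale down. This shows that every $y\in(0,y^*(q))$ is feasible in (11) at some level $\alpha<q$. We may take $y_l=0$ when $r-l<k$, because then $e_l=1$.

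Fix $A$. For a type with $|S\cap A|=l$, let $\varphi_S=y_l/a_l$ on $E_T$ and $\varphi_S=\pi(y-\sum_{l'}y_{l'})$ elsewhere. Then
$$D(\varphi)=yn_1+o(n_1),\qquad\theta_S=\frac{n_S}{n}\,\frac{y_l}{a_l}+o(1).$$
For $B$ disjoint from $A$, symmetry gives $\sum_{S:|W|\ge k}\theta_S=\sum_l(1-e_l)y_l+o(1)$. For any other $B$ the sum is no smaller, since $B\setminus A$ lies in an $f$-set disjoint from $A$. By Lemma 2, $V_B(\varphi)\le(\alpha+o(1))D(\varphi)$ for all $B$. So $\liminf C(q-\gamma)/n_1\ge y$ for small $\gamma$, and Theorem 3 completes the proof. ∎

Choose $\eta\in(0,1)$ with $(k-1)\rho<1-\eta$ and $k\rho>1+\eta$. Let $h_J$ be the product density on $[0,1]^J$. Put $E_J=\{h_J>\pi^{-1-\eta}\}$ if $|J|\ge k$, and $E_J=\varnothing$ otherwise. In the first case, $\operatorname{vol}(E_J)\le\pi^{1+\eta}$ and $\int_{E_J}h_J\to1$.

**Lemma 2.** *Suppose $D(\varphi)=O(n_1)$, and let $\theta_S=(n_S/n)\int\varphi_Sh_T$. Then*
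$$D(\varphi)-V_B(\varphi)=n_1\sum_{S:|W|\ge k}\theta_S+o(n_1).$$

*Proof.* Type $S$ contributes $\inf_\sigma\int\varphi_S(g_{S,T}-\sigma)\ge0$ to the left side.

Suppose $|W|\ge k$. The choice $\sigma=n_S(1-\pi)$ bounds the contribution above by $n_1\theta_S$. Every $\sigma$ satisfying (1) has mass at most $n\pi^{1+\eta}=o(n_1)$ on $\{u\in E_W\}$. Restricting the integral to that set bounds the contribution below by $n_1\theta_S-o(n_1)$.

Suppose $|W|<k$. The function $\sigma=g_{S,T}\,n_S(1-\pi)/g_{S,W}$ satisfies (1), and
$$g_{S,T}-\sigma=g_{S,T}\,\frac{n_S\pi h_W}{g_{S,W}}.$$
Where $h_W\le\pi^{\eta-1}$, the fraction is at most $\pi^\eta/(1-\pi)$, so this region contributes $o(1)D(\varphi)$. The rest contributes at most $n_1\int h_W\mathbf 1\{h_W>\pi^{\eta-1}\}=o(n_1)$. ∎

Call the agent *blind* if no valid procedure guarantees positive power under any assignment. By Theorem 4, the transition to blindness is at $e_0=q$. As $d\to\infty$ with $f/d\to\lambda<1/2$, the hypergeometric law converges to a binomial law, which gives the following.

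**Corollary 2.** *As $n\to\infty$ and then $d\to\infty$, the blinding fraction is the solution $\lambda^*$ of*
$$\mathbb P\Big(\mathrm{Bin}\big(r,\tfrac{1-2\lambda}{1-\lambda}\big)<k\Big)=q.$$
*For strong signals, meaning $\rho>1$,*
$$\lambda^*=\frac{q^{1/r}}{1+q^{1/r}}.\tag{12}$$

For strong signals, the redundancy needed against a fraction $\lambda$ is therefore $\log(1/q)/\log\frac{1-\lambda}{\lambda}$, up to rounding. It does not grow with the network. In comparison, exact recovery of every task takes $2f+1$ copies [12].

## VI. Exact Power without Redundancy

We return to the model of [1], where $r=1$ and each node tests $n/d$ hypotheses. Let all nodes share a fixed $\pi\in(0,1)$ and a fixed density $h$ that is continuous and strictly decreasing on $(0,1]$. Put $g=1-\pi+\pi h$, and let $F$ and $G$ be the distribution functions of $h$ and $g$.

Let $\kappa=\lambda/(1-\lambda)$. Corollary 1 rules out any guarantee if $\kappa>q$, so suppose $\kappa<q$. Define
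$$q_\lambda=\frac{q-\kappa}{1-\kappa}=\frac{q-\lambda(1+q)}{1-2\lambda},\qquad t^*=\max\{t\in[0,1]:g(1)t\le q_\lambda G(t)\}.$$
We assume $t^*>0$ and $g(t^*)\ge1$. The second condition says that a $p$-value at the threshold is at least as likely to be non-null as a random guess. It implies $t^*<1$.

The next scheme caps the influence of each node, as weight truncation does in federated learning [19]. Let $\Delta=\sqrt{n\log n}$ and $q'=(q-2/n-\kappa)/(1-\kappa)$. If $n<8$ or $q'\le0$, reject nothing.

**Capping scheme:**

1. *Each node computes $\hat m=(\#\{p>1-\varepsilon\}+\Delta)/\varepsilon$ from its own $p$-values. It finds its largest $p$-value $t$ with $\hat mt+\Delta\le q'\#\{p\le t\}$, and sends the list of its hypotheses with $p\le t$. The list is empty if there is no such $t$.*
2. *Let $L$ be the $(d-f)$-th largest list size. The agent cuts each longer list to a uniformly random subset of size $L$, and rejects everything that remains on the lists.*

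**Theorem 5.** *The capping scheme is valid for every $n$. It guarantees every power below*
$$(1-\lambda)F(t^*),$$
*and no valid procedure guarantees a larger power.*

*Proof.* *Validity.* The empirical distribution function of $N$ independent uniforms deviates from the identity by more than $s$ with probability at most $2e^{-2Ns^2}$ [20]. So with probability at least $1-2/n$, at every node and for every $t$, the number of null $p$-values at most $t$ is within $\Delta$ of its mean. On this event, each honest $\hat m$ is at least the number of nulls at its node. Each honest list then has a null fraction of at most $q'$, and random cutting preserves that fraction in expectation.

If $L>0$, at least $d-f$ nodes contribute exactly $L$ rejections, and none contributes more. The captured nodes thus supply a share of at most $\kappa$. Hence
$$\mathrm{FDR}\le\kappa+(1-\kappa)q'+2/n=q.$$

*Power.* At an honest node, $\hat m/(n/d)\to g(1)$ in probability, and the empirical distribution function converges uniformly to $G$. The ratio $t/G(t)$ is strictly increasing. So the list agrees with $\{p\le t^*\}$ up to $o_P(n)$ elements. Since $L$ is at least the smallest honest list size, cutting removes $o_P(n)$ elements from the honest lists. This leaves at least $(1-\lambda)F(t^*)n_1-o_P(n)$ true discoveries.

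*Converse.* Fix $A$ and average $V_B(\varphi)$ over $B\subseteq A^c$. The average charges cost $1$ to a discovery at a node in $A$. To a discovery elsewhere with $p$-value $p$, it charges
$$\kappa+(1-\kappa)g(1)/g(p),$$
which increases with $p$ and is at most $1$.

Let $t\in(t^*,1)$. Among rules with $D(\varphi)\ge(1-\lambda)nG(t)$, the cost per discovery is smallest for the rule that rejects $\{p\le t\}$ outside $A$. That cost is $\kappa+(1-\kappa)g(1)t/G(t)>q$. Therefore
$$C_A(\alpha)\le(1-\lambda)nG(t)\quad\text{for all }\alpha>q\text{ close enough to }q.\tag{13}$$

Now consider the silent attack on $A$. Given the reports and the agent's randomness, the labels are independent. Hypothesis $i$ is non-null with probability $z_i=1-(1-\pi)/g(\tilde p_i)$ outside $A$, and $z_i=\pi$ in $A$. So
$$R-V=\sum_{i\in\mathcal R}z_i+O_P(\sqrt n).$$
Let $\mathcal R^*$ be the set of hypotheses outside $A$ with $\tilde p_i\le t^*$. Since $g(t^*)\ge1$, this set collects the largest $z_i$. Hence
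$$\sum_{i\in\mathcal R}z_i\le\sum_{i\in\mathcal R^*}z_i+(R-|\mathcal R^*|)_+.$$
By the law of large numbers, the sum over $\mathcal R^*$ is $(1-\lambda)F(t^*)n_1+o_P(n)$, and $|\mathcal R^*|=(1-\lambda)nG(t^*)+o_P(n)$.

A guaranteed power of $(1-\lambda)F(t^*)+\delta$ with $\delta>0$ would thus force $R\ge(1-\lambda)nG(t^*)+\delta\pi n/2$ with probability tending to one. For $t$ close to $t^*$, this contradicts Theorem 1 and (13). ∎

The Byzantines therefore have exactly two effects. They remove a fraction $\lambda$ of the hypotheses, and they lower the usable level for the rest from $q$ to $q_\lambda$.

## VII. Numerical Examples

We evaluate the formulas at $q=0.05$, the level used in [1]. Equation (12) gives the following blinding fractions.

| Nodes per hypothesis, $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\lambda^*$ | 0.048 | 0.183 | 0.269 | 0.355 | 0.426 |

The network simulated in [1] has $d=20$ and $r=1$. One unidentified Byzantine gives $\kappa_1=1/19>q$, so no valid procedure can guarantee a discovery. With $r=3$ and strong sparse signals, the same network tolerates five Byzantines ($e_0=10/455$) but not six ($e_0=20/364$).

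The loss below the threshold is also substantial. With $r=1$ and $\lambda=0.02$, the usable level falls to $q_\lambda\approx0.030$.

## VIII. Discussion

The capacity (2) settles how many discoveries can be guaranteed under arbitrary Byzantine attacks, but several questions remain. For general networks we determine the optimal power only within a factor $1-q$, and its exact value beyond Theorem 5 is open. Our achievability results keep $d$ fixed. The linear program has $\binom df$ blocks of constraints, and its logarithmic margins are conservative at moderate $n$, so a scheme as simple as capping would be useful for $r\ge2$. Finally, we have assumed independent null $p$-values and a fixed public assignment. Dependent tests, secret assignments and a second round of measurements may each lead to different limits.

## References

[1] D. Zhang, M. Pournaderi, Y. Xiang, and P. Varshney, "Distributed multiple testing with false discovery rate control in the presence of Byzantines," arXiv:2501.13242, 2025.

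[2] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: A practical and powerful approach to multiple testing," *J. Roy. Statist. Soc. B*, 1995.

[3] A. Ramdas, J. Chen, M. J. Wainwright, and M. I. Jordan, "QuTE: Decentralized multiple testing on sensor networks with false discovery rate control," *Proc. IEEE CDC*, 2017.

[4] M. Pournaderi and Y. Xiang, "On large-scale multiple testing over networks: An asymptotic approach," *IEEE Trans. Signal Inf. Process. Netw.*, 2023.

[5] M. Pournaderi, "Finite-sample FDR control for greedy aggregation over networks," arXiv:2609.14170, 2026.

[6] W. J. Su, "The FDR-linking theorem," arXiv:1812.08965, 2018.

[7] L. L. Chen, R. Szechtman, and M. Seri, "On the adversarial robustness of Benjamini Hochberg," arXiv:2501.03402, 2025.

[8] A. Vempaty, P. Ray, and P. K. Varshney, "False discovery rate based distributed detection in the presence of Byzantines," *IEEE Trans. Aerosp. Electron. Syst.*, 2014.

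[9] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, 2009.

[10] B. Kailkhura, Y. S. Han, S. Brahma, and P. K. Varshney, "Distributed Bayesian detection with Byzantine data," arXiv:1307.3544, 2013.

[11] X. Ren, J. Yan, and Y. Mo, "Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency," *IEEE Trans. Signal Process.*, 2018.

[12] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," *Proc. ICML*, 2018.

[13] S. Rajput, H. Wang, Z. Charles, and D. Papailiopoulos, "DETOX: A redundancy-based framework for faster and more robust gradient aggregation," arXiv:1907.12205, 2019.

[14] K. Konstantinidis and A. Ramamoorthy, "Aspis: Robust detection for distributed learning," arXiv:2108.02416, 2021.

[15] C. R. Genovese and L. Wasserman, "Exceedance control of the false discovery proportion," *J. Amer. Statist. Assoc.*, 2006.

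[16] J. D. Storey, "A direct approach to false discovery rates," *J. Roy. Statist. Soc. B*, 2002.

[17] L. Birgé, "On the risk of histograms for estimating decreasing densities," *Ann. Statist.*, 1987.

[18] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," *Proc. IEEE FOCS*, 2001.

[19] A. Portnoy, Y. Tirosh, and D. Hendler, "Towards federated learning with Byzantine-robust client weighting," *Applied Sciences*, 2022.

[20] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.
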